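# A Short Proof of a Corrected Error Expansion for Gamma Kernel Estimators with Censored and α-mixing Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bouezmarni and Rombouts stated an expansion of the mean integrated squared error of the gamma kernel density and hazard rate estimators, for right censored survival times with mixing coefficients $O(k^{-\beta})$, $\beta>3$. We give a short proof of a corrected version. Because the kernel is positive, it suffices to control the relative error of the weights, and no representation of the Kaplan-Meier estimator is needed. For a twice continuously differentiable target and a bandwidth between the orders $n^{-2}$ and $n^{-2/5}$, the expansion holds on every interval $[0,A]$ ending before the right endpoint $\tau$ of the observations. The constants are the original ones if the survival times have no ties. Otherwise there is an explicit extra term. For the density, we extend the result to $[0,\tau]$ when the bias constant is finite and the inverse probability of being uncensored is square integrable. Examples show that the original statement fails because of ties, the right endpoint and very small bandwidths.

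*Key words and phrases.* Gamma kernel, right censoring, strong mixing, density and hazard rate, mean integrated squared error, ties.

## 1 Introduction

Durations are nonnegative, and in applications they are frequently both censored and serially dependent. Gamma kernels suit such data because they put no weight to the left of the origin. Theorem 1 of Bouezmarni and Rombouts (2006), hereafter BR, states the mean integrated squared error (MISE) of the resulting density and hazard rate estimators. This paper corrects that statement and proves it by a direct argument.

We first fix the notation and recall earlier work. The survival times $T_i\ge0$ have distribution function $F$, density $f$ and hazard rate $h=f/\bar F$, where $\bar F=1-F$. The censoring times $C_i\ge 0$ have distribution function $G$. The data are $X_i=\min(T_i,C_i)$ and $\delta_i=I(T_i\le C_i)$, $1\le i\le n$. Under independent censoring, the distribution function $H$ of $X_i$ satisfies $\bar H=\bar F\bar G$. Put $\tau=\sup\{t:H(t)<1\}$.

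**Definition 1.** Let $\alpha(k)$ be the supremum of $|P(U\cap U')-P(U)P(U')|$ over $j\ge1$, $U\in\sigma(T_i,i\le j)$ and $U'\in\sigma(T_i,i\ge j+k)$, and set $\alpha(0)=1$. We call $\{T_i\}$ α-mixing when $\alpha(k)\to0$.

Kernel smoothers of the Kaplan and Meier (1958) estimator are commonly analysed by writing that estimator as a sample mean plus a remainder. Lo, Mack, and Wang (1989) do this for independent data, and Cai (1998a, 1998b) for α-mixing data. The gamma kernel is due to Chen (2000). Bouezmarni and Rombouts (2010) apply it to uncensored time series, and Bouezmarni, El Ghouch, and Mesfioui (2011) also study it under censoring. The proof in BR starts from Cai's representation and extracts the variance from a double Stieltjes integral by repeated integration by parts. As written, it takes expectations of almost sure remainder bounds and omits the covariances between observations. The usual treatment of such covariances assumes joint densities and separates short lags from long ones, as in Daayeb, Khardani, and Ouimet (2025).

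Our proof needs no representation theorem, integration by parts, joint density or separation of lags. It rests on two observations.

1. Each estimator is a positive combination of positive kernels. If every weight changes by a relative amount at most $D$, so does the estimator, whatever the bandwidth. A crude Glivenko-Cantelli bound therefore reduces both estimators to sample means.
2. The summands are random elements of $L^2$. Their normalized covariances have a summable bound that is free of the bandwidth, so the integrated variance follows by dominated convergence.

The ingredients have precedents. Inverse censoring weights go back to Blum and Susarla (1980). The approximating sample mean is used by Marron and Padgett (1987), and by BR for asymptotic normality. Mokkadem (1990) bounds integrated variances by mixing coefficients alone; see Rio (2017, Chapter 1). The covariance inequality in Hilbert space is due to Dehling and Philipp (1982), and the bias calculation is Chen's. We prove both below. The only results on mixing that we quote are two textbook inequalities for real random variables.

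Section 2 defines the estimators and Section 3 states the results. Section 4 shows why the statement in BR has to be corrected, and Section 5 concludes. The appendix contains the proofs. All comments on BR concern the 2006 working paper; we have not compared it with the journal version.

## 2 Gamma kernel estimators

For a bandwidth $b>0$, Chen's kernel is

$$K_t(x)=\frac{t^{\rho-1}e^{-t/b}}{b^{\rho}\,\Gamma(\rho)},\qquad \rho=\begin{cases}x/b& \text{if } x\ge 2b,\\ \frac14(x/b)^2+1&\text{if } 0\le x<2b.\end{cases}$$

It is a gamma density in $t$, but we will mostly regard $K_t$ as a function of $x$.

Order the observations as $X_{(1)}\le\dots\le X_{(n)}$, breaking ties arbitrarily, and let $\delta_{(i)}$ be the indicator attached to $X_{(i)}$. Define

$$q_i=\frac{\delta_{(i)}}{n-i+1},\qquad \omega_i=q_i\prod_{j<i}(1-q_j)\quad(i<n),\qquad \omega_n=\prod_{j<n}(1-q_j).$$

The $\omega_i$ are the Kaplan-Meier masses. As in BR, the last observation receives all the remaining mass. The estimators are

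$$\hat f_b=\sum_{i=1}^n\omega_iK_{X_{(i)}},\qquad \hat h_b=\sum_{i=1}^n q_iK_{X_{(i)}}.$$

To treat them together, let $(L,W,p_i)$ stand for either $(f,\bar G,\omega_i)$ or $(h,\bar H,q_i)$. In both cases

$$\hat L_b=\sum_{i=1}^n p_iK_{X_{(i)}},\qquad \sum_{i=1}^n p_i\le1+\log n,\qquad f\bar G=LW. \tag{1}$$

## 3 Convergence properties

The assumptions on the data are those of BR.

**Condition 1.**

(C1) *The sequence $\{T_i\}$ is stationary and α-mixing.*

(C2) *The $C_i$ are i.i.d. and independent of $\{T_i\}$.*

(C3) *There is $\beta>3$ with $\alpha(k)=O(k^{-\beta})$.*

Write $v_n=n^{-1}b^{-1/2}$.

**Theorem 1.** (mean integrated squared error of $\hat L_b$)

*Assume Condition 1, and let $L$ be twice continuously differentiable on $[0,\tau)$. Let $b=O(n^{-2/5})$ and $v_n=O(1)$. For every $0<A<\tau$,*

$$E\int_0^A(\hat L_b(x)-L(x))^2dx=b^2B+v_n(V+R)+o(v_n), \tag{2}$$

*where*

$$B=\frac14\int_0^Ax^2L''(x)^2dx,\qquad V=\frac1{2\sqrt\pi}\int_0^A\frac{x^{-1/2}L(x)}{W(x)}dx,$$

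$$R=\frac1{\sqrt\pi}\sum_{k\ge1}E\,\frac{\delta_1\delta_{1+k}\,I(T_1=T_{1+k}<A)}{\sqrt{T_1}\,W(T_1)^2}<\infty .$$

*We have $R=0$ if and only if $P(T_1=T_{1+k}<A)=0$ for every $k\ge1$. In that case, if $B>0$, the leading terms are minimized by*

$$b^*=\Big(\frac V{4B}\Big)^{2/5}n^{-2/5},\qquad\text{and}\qquad E\int_0^A(\hat L_{b^*}-L)^2\sim\frac5{4^{4/5}}V^{4/5}B^{1/5}n^{-4/5}. \tag{3}$$

*With ties, (3) holds with $V+R$ in place of $V$.* ∎

Without ties, (2) and (3) are the formulas of BR, for both estimators and with the boundary region at zero included. The remainder is sharper, since BR allow a further term $o(b)$. The statement differs from theirs in three respects.

- The term $R$ is absent in BR. It vanishes if, for instance, each pair $(T_1,T_{1+k})$ has a joint density.
- BR integrate over $[0,\tau]$, although their proof treats $1/\bar H$ as bounded.
- BR state no lower bound on $b$, although their proof uses $v_n(\log\log n)^2\to0$, which is stronger than $v_n=O(1)$.

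Section 4 shows that none of these changes can simply be dropped. For the density, the whole range can be recovered when censoring is light in the tail.

**Proposition 1.** (the density on the whole range)

*Assume Condition 1, $b=O(n^{-2/5})$ and $v_n=O(1)$. Let $f$ be twice continuously differentiable on $[0,\infty)$, with*

$$\int_0^\infty x^2f''(x)^2dx<\infty\qquad\text{and}\qquad E\,\bar G(T_1)^{-2}<\infty.$$

*Then the conclusions of Theorem 1 hold for $L=f$ and $A=\tau\le\infty$.* ∎

## 4 Limits of the expansion

The following examples satisfy all the hypotheses stated in BR and contradict the expansion given there. They are not used in the proofs.

**Example 1.** (ties) Let $T_i=\min(e_i,e_{i+1})$, where the $e_i$ are independent standard exponential variables, and let $C_i$ be exponential with rate $1/2$. The sequence $\{T_i\}$ is 1-dependent and $f(x)=2e^{-2x}$. We have $T_1=T_2$ whenever $e_2<\min(e_1,e_3)$, so $R>0$. Take $b=1/n$, so that $b=o(v_n)$. Then $\text{MISE}/v_n$ tends to $V+R$ and not to $V$. This holds for both estimators on $[0,A]$ and, by Proposition 1, for the density on $[0,\tau]$. Sköld and Roberts (2003) found such an inflation of the variance for Metropolis-Hastings output.

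**Example 2.** (the right endpoint) Let the $T_i$ be independent standard exponential variables, $C_i\equiv1$ and $b=n^{-2/5}$. Then $\tau=1$, the constants $B$ and $V$ on $[0,1]$ are finite, and BR predict an error $o(b)$.

The Kaplan-Meier estimator puts the mass $n^{-1}\#\{i:T_i>1\}$ at $1$. By (9) below and Fatou's lemma, $\int_0^1K_1^2\ge cb^{-1/2}$ for some $c>0$. The MISE of $\hat f_b$ on $[0,1]$ therefore tends to infinity.

For the hazard rate, condition on an uncensored observation at $t$. The number $N$ of larger observations is binomial with parameters $n-1$ and $\bar H(t)$, so $E(1+N)^{-1}\le1/(n\bar H(t))$. As in Tanner and Wong (1983), this gives $E\hat h_b(x)\le\int_0^\tau K_t(x)h(t)dt$. For $x\in[\tau-\sqrt b,\tau]$, the central limit theorem shows that $\int_\tau^\infty K_t(x)dt$ stays away from zero. Hence so does the bias, and the MISE is at least $c\sqrt b$. Ouimet (2026, Remark 2) describes this leakage for uncensored data.

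The last argument applies to any independent sample with $F(\tau)<1$ and a continuous hazard rate with $h(\tau)>0$. If instead $F(\tau)=1$ and $E\sqrt{T_1}<\infty$, the hazard constant $V$ on $[0,\tau]$ is infinite, because $2\sqrt\pi\,V\ge t^{-1/2}(1/\bar F(t)-1)$ for all $t<\tau$. For the hazard rate, $A<\tau$ is thus unavoidable in ordinary models.

**Example 3.** (heavy censoring in the tail) For the density, $F(\tau)=1$ and $B,V<\infty$ are not enough, even for independent data. Let $\psi$ be a smooth density supported in $[1,2]$, and take $a_1=1$, $a_{k+1}\ge4a_k$ and $b=n^{-2/5}$. Put $f(x)=\sum_{k\ge1}2^{-k}\psi(x/a_k)/a_k$. Let $C_i$ take the values $3a_k$, with $P(C_i>3a_k)=a_{k+1}^{-1/2}$. Then $\tau=\infty$, and $B$ and $V$ are finite.

Given $a_1,\dots,a_k$, use (8) below to choose $n_k\ge k$ such that $\int_0^\infty K_{3a_j}^2\ge k4^{k+1}$ for all $j\le k$ when $n=n_k$. Then choose $a_{k+1}$ with $n_ka_{k+1}^{-1/2}\le2^{-k-1}$. At sample size $n_k$, the individuals with $T_i>3a_k$ have expected total mass $2^{-k}$, by Lemma 3. Outside an event of probability at most $2^{-k-1}$, every $C_i$ is at most $3a_k$, and this mass sits at a single point $3a_j$ with $j\le k$. Hence $E\int_0^\infty\hat f_b^2\ge k$, and the MISE is unbounded.

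**Example 4.** (very small bandwidths) Let the $T_i$ be independent standard exponential variables and $b=b_n=4^{-n^2}$. Let $P(C_i=b_k)=2^{-k}$ for $k\ge2$ and $P(C_i=1)=1/2$. With probability $2^{-n^2}e^{-nb}$, all observations equal $b$. On this event $\hat f_b=K_b\ge1/(eb)$ on $[0,2b]$. The MISE on any $[0,A]$ is therefore at least $c2^{-n^2}/b=cnv_n$, which is not $O(v_n)$.

## 5 Conclusion

On intervals $[0,A]$ with $A<\tau$, and for bandwidths between the orders $n^{-2}$ and $n^{-2/5}$, the expansion of BR follows from positivity of the kernel and dominated convergence, once a term for ties is added. Their statement cannot be proved verbatim, because it is false. We have not characterized all the models for which (2) extends to $A=\tau$. For the density, the tail condition in Proposition 1 is only sufficient. For the hazard rate we give no result at $A=\tau$, and Example 2 leaves open the cases $h(\tau)=0$ and $E\sqrt{T_1}=\infty$.

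## Appendix

Fix $A<A'<\tau$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2[0,A]$. The letters $c,c'$ denote positive constants that do not depend on $n$, $b$, $x$, $t$ or the lag $k$.

Since $F$ is continuous, almost surely no $T_i$ is an atom of $G$. Thus $H$ is continuous at each $T_i$, and $P(\delta_i=1\mid T_i)=\bar G(T_i)$. The stationary pairs $(T_i,C_i)$ have the same mixing coefficients as $\{T_i\}$. Indeed, a past event and a future event are independent given $\{T_i\}$. Their conditional probabilities are $[0,1]$-valued functions of the past and of the future of $\{T_i\}$, so their covariance is at most $\alpha(k)$ in absolute value.

We quote two inequalities, with absolute constants, for real variables $U_i=u(T_i,C_i)$. The first is due to Davydov (1968):

$$|\mathrm{Cov}(U_1,U_{1+k})|\le c\,\alpha(k)^{1/3}(E|U_1|^3)^{2/3}. \tag{4}$$

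The second is the moment inequality of Doukhan and Portal (1983); see Rio (2017, Theorem 2.2). If $|U_i|\le1$, then

$$E\Big(\sum_{i=1}^n(U_i-EU_i)\Big)^6\le c\Big(n\sum_{k=0}^{n-1}\alpha(k)\Big)^3+cn\sum_{k=0}^{n-1}(k+1)^4\alpha(k). \tag{5}$$

Under (C3), the right side of (5) is $O(n^3)$.

Inequality (4) extends to $Z_i=u(T_i,C_i)$ with values in a separable Hilbert space and mean $\mu$:

$$|E\langle Z_1-\mu,Z_{1+k}-\mu\rangle|\le c\,\alpha(k)^{1/3}(E\|Z_1\|^3)^{2/3}. \tag{6}$$

To see this, use the Gaussian averaging of Marcinkiewicz and Zygmund (1939). In finite dimension, a standard Gaussian vector $g$ satisfies $E\langle g,y\rangle\langle g,y'\rangle=\langle y,y'\rangle$ and $E|\langle g,y\rangle|^3\le2\|y\|^3$. Apply (4) to $\langle g,Z_i\rangle$ for fixed $g$, and average over $g$ using Jensen's inequality. The constant does not depend on the dimension, so the general case follows by projection.

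**Lemma 1.** *Put $z=(\sqrt x-\sqrt t)/\sqrt b$. For $x>0$ and $t\ge0$, with an absolute constant $c$,*

$$K_t(x)\le\frac{c\,e^{-z^2/4}}{\sqrt{b(t+b)}},\qquad \int_0^\infty K_t(x)^2dx\le\frac c{\sqrt{b(t+b)}}. \tag{7}$$

*For fixed $s,t>0$ with $t\ne A$, as $b\to0$,*

$$\sqrt b\,\langle K_s,K_t\rangle\to\frac{I(s=t<A)}{2\sqrt{\pi t}}. \tag{8}$$

**Proof of Lemma 1**

The mode $\theta=b(\rho-1)$ satisfies $0\le x-\theta\le b$, and

$$K_t(x)=K_\theta(x)\exp\Big(-\frac{t-\theta-\theta\log(t/\theta)}b\Big).$$

By Stirling's formula, $K_\theta(x)\le c(b(\theta+b))^{-1/2}$, and $K_\theta(x)\sim(2\pi b\theta)^{-1/2}$ when $\theta/b\to\infty$.

Put $y=|\sqrt t-\sqrt\theta|/\sqrt b$. Since $\log u\le2(\sqrt u-1)$, the exponential factor is at most $e^{-y^2}$. Also $\sqrt{t+b}\le(1+y)\sqrt{\theta+b}$ and $|z|\le y+1$. This gives the first bound in (7). The second follows from the substitution $dx=2\sqrt b(\sqrt t+z\sqrt b)\,dz$.

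For fixed $t>0$ and $z$ we have $\theta=t+2z\sqrt{bt}+O(b)$, so the same formula gives

$$\sqrt b\,K_t(x)\to(2\pi t)^{-1/2}e^{-2z^2}. \tag{9}$$

If $t<A$, the substitution and dominated convergence yield

$$\sqrt b\,\|K_t\|^2\to\frac1{\pi\sqrt t}\int_{-\infty}^{\infty} e^{-4z^2}dz=\frac1{2\sqrt{\pi t}}.$$

If $t>A$ or $s\ne t$, then $K_sK_t\le cb^{-2}e^{-c'/b}$ on $[0,A]$ by (7), where now $c'$ depends on $s$ and $t$. ∎

The next lemma is all that Theorem 1 requires about the random weights.

**Lemma 2.** *There is a random variable $D=D_n\ge1/n$ with $ED^6\le cn^{-5/2}$ such that, almost surely on $\{D\le\bar H(A')/2\}$,*

$$\Big|np_i-\frac{\delta_{(i)}}{W(X_{(i)})}\Big|\le cD\,\delta_{(i)}\qquad\text{whenever }X_{(i)}\le A'. \tag{10}$$

**Proof of Lemma 2**

For $t\le A'$, let

$$H_n(t)=\frac1n\sum_{j=1}^nI(X_j\le t),\qquad \Lambda_n(t)=\frac1n\sum_{j=1}^n\frac{\delta_jI(X_j\le t)}{\bar H(X_j)}.$$

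Their means are $H$ and $\Lambda=-\log\bar F$. Set

$$D=n^{-1}+\sup_{t\le A'}|H_n-H|+\sup_{t\le A'}|\Lambda_n-\Lambda|.$$

Choose $O(\sqrt n)$ grid points, including $0$ and $A'$, such that $H$ and $\Lambda$ vary by at most $n^{-1/2}$ on each open interval between neighbours. By monotonicity, each supremum is at most $n^{-1/2}$ plus the largest deviation among the values and left limits at grid points. The summands are bounded, so by (5) each of these deviations has sixth moment at most $cn^{-3}$. Hence $ED^6\le cn^{-5/2}$.

Suppose that $D\le\bar H(A')/2$ and $X_{(i)}\le A'$. Then $H_n(A')<1$, so $i<n$. If $\delta_{(i)}=0$, both sides of (10) vanish. If $\delta_{(i)}=1$, then $H$ is continuous at $X_{(i)}$. The number $(n-i+1)/n$ lies between $1-H_n(X_{(i)})$ and $1-H_n(X_{(i)}-)$, so it is within $D$ of $\bar H(X_{(i)})$. Taking reciprocals proves (10) for $q_i$.

Summing this estimate shows that $\sum_{j<i}q_j$ is within $cD$ of a number between $\Lambda_n(X_{(i)}-)$ and $\Lambda_n(X_{(i)})$. It is therefore within $cD$ of $\Lambda(X_{(i)})$. As in Breslow and Crowley (1974), we compare the product with an exponential:

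$$\Big|\prod_{j<i}(1-q_j)-\prod_{j<i}e^{-q_j}\Big|\le\sum_{j<i}q_j^2\le\frac cn .$$

Thus $\prod_{j<i}(1-q_j)$ is within $cD$ of $\bar F(X_{(i)})$. Multiplying by $nq_i$ and using $\bar F/\bar H=1/\bar G$ proves (10) for $\omega_i$. ∎

**Proof of Theorem 1**

The assumption $b=O(n^{-2/5})$ gives $b^2=O(v_n)$ and $n^{-4/5}=O(v_n)$. We compare $\hat L_b$ with the sample mean

$$\tilde L=\frac1n\sum_{i=1}^nZ_i,\qquad Z_i=\frac{\delta_iI(T_i\le A')}{W(T_i)}K_{T_i}.$$

By (1), its expectation is $\mu(x)=\int_0^{A'}K_t(x)L(t)\,dt$.

*Bias.* We have $\mu(x)=EL^\circ(\xi)$, where $L^\circ=L\,I_{[0,A']}$ and $\xi$ is gamma with shape $\rho$ and scale $b$. For every $\varepsilon>0$ there is $c_\varepsilon$ such that, for $x\in[0,A]$ and $t\ge0$,

$$\big|L^\circ(t)-L(x)-L'(x)(t-x)-\tfrac12L''(x)(t-x)^2\big|\le\varepsilon(t-x)^2+c_\varepsilon(t-x)^4.$$

This follows from uniform continuity of $L''$ on $[0,A']$ when $|t-x|$ is small, and from boundedness otherwise.

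For $2b\le x\le A$, the variable $\xi$ has mean $x$, variance $bx$ and fourth central moment $3b^2x^2+6b^3x$. Hence $\mu(x)-L(x)=\frac12bxL''(x)+o(b)$ uniformly. For $x<2b$, we have $|\mu(x)-L(x)|\le cE|\xi-x|\le4cb$. Therefore

$$\|\mu-L\|^2=b^2B+o(b^2). \tag{11}$$

In particular, $\|\mu\|$ is bounded.

*Variance.* Put $\gamma_k=\sqrt b\,E\langle Z_1-\mu,Z_{1+k}-\mu\rangle$. By stationarity,

$$v_n^{-1}E\|\tilde L-\mu\|^2=\gamma_0+2\sum_{k=1}^{n-1}(1-k/n)\gamma_k .$$

By (7), $\|Z_i\|\le c(bT_i)^{-1/4}$. Moreover $ET_1^{-3/4}<\infty$, because $f$ is bounded near zero. So (6) gives $|\gamma_k|\le c\alpha(k)^{1/3}$, which is summable by (C3).

For fixed $k\ge0$, the variable $\sqrt b\,\langle Z_1,Z_{1+k}\rangle$ is dominated by the integrable variable $c(T_1T_{1+k})^{-1/4}$. Since $\sqrt b\,\|\mu\|^2\to0$, (8) gives

$$\gamma_k\to E\,\frac{\delta_1\delta_{1+k}I(T_1=T_{1+k}<A)}{2\sqrt{\pi T_1}\,W(T_1)^2}.$$

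For $k=0$ the limit is $V$, by (1). Dominated convergence in $k$ now shows that $R<\infty$ and

$$E\|\tilde L-\mu\|^2=v_n(V+R)+o(v_n). \tag{12}$$

*Replacing the weights.* Let $\Omega_n=\{D\le1/\log n\}$, with $n$ large. By (7), the observations beyond $A'$ contribute at most $cnb^{-1}e^{-c'/b}=O(1/n)$ to $\hat L_b$ on $[0,A]$. To the other observations we apply Lemma 2. Since the kernels are nonnegative and $W\le1$, on $\Omega_n$ we have

$$|\hat L_b-\tilde L|\le cD\tilde L+c/n\qquad\text{on }[0,A].$$

Using $\|\tilde L\|\le\|\mu\|+\|\tilde L-\mu\|$ and $ED^2\le cn^{-5/6}$, we obtain

$$E\big[\|\hat L_b-\tilde L\|^2I_{\Omega_n}\big]\le cn^{-5/6}+\frac{c}{\log^2n}E\|\tilde L-\mu\|^2=o(v_n).$$

By (1) and (7), we always have $\|\hat L_b-\tilde L\|^2\le cb^{-1}\log^2n$. Markov's inequality gives $P(\Omega_n^c)\le cn^{-5/2}\log^6n$. Since $b^{-1}=n^2v_n^2$ and $v_n=O(1)$,

$$E\big[\|\hat L_b-\tilde L\|^2I_{\Omega_n^c}\big]\le cv_n^2n^{-1/2}\log^8n=o(v_n).$$

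Thus $E\|\hat L_b-\tilde L\|^2=o(v_n)$. By (11) and (12), $E\|\tilde L-L\|^2$ equals the right side of (2), which is $O(v_n)$. The cross term is $o(v_n)$ by the Cauchy-Schwarz inequality, and (2) follows.

On $\{T_1=T_{1+k}<A\}$ we have $E(\delta_1\delta_{1+k}\mid\{T_i\})=\bar G(T_1)^2>0$, which gives the criterion for $R=0$. Minimizing $b^2B+n^{-1}b^{-1/2}(V+R)$ over $b$ gives (3). ∎

The rest of the appendix concerns only the extension to $A=\tau$. We may assume that $C_i=G^{-1}(1-\exp(-e_i))$, where the $e_i$ are i.i.d. standard exponential and independent of $\{T_i\}$. Break ties between censored observations according to the $e_i$, which does not alter $\hat f_b$. Let $m_i$ be the Kaplan-Meier mass of individual $i$, so that $\hat f_b=\sum_i m_iK_{X_i}$. Write $E_T$ for expectation given $\{T_i\}$.

**Lemma 3.** *If $\bar G(T_1)>0$ almost surely, then for $i\ne j$*

$$E_Tm_i=\frac1n,\qquad E_Tm_im_j\le\frac1{n^2},\qquad E_Tm_i^2\le\frac1{n^2\bar G(T_i)^2}.$$

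**Proof of Lemma 3**

Put $s_i=-\log\bar G(T_i)$. Almost surely, $C_i<T_j$ if and only if $e_i<s_j$. We run the redistribution algorithm of Efron (1967) on this time scale. Individual $i$ starts with mass $1/n$ and is at risk until time $\min(e_i,s_i)$. While at risk, it is censored at rate one. When one of $Y\ge2$ individuals at risk is censored, its mass drops to zero, and the masses of the other $Y-1$ are multiplied by $\kappa=Y/(Y-1)$. No other changes occur. The identity $\prod_{j<i}\frac{n-j}{n-j+1}=\frac{n-i+1}n$ shows that the final masses are the Kaplan-Meier masses.

While $Y\ge2$ and the individuals concerned are at risk, the running values of $m_i$, $m_im_j$ and $m_i^2$ have relative drifts

$$-1+(Y-1)(\kappa-1)=0,$$
$$-2+(Y-2)(\kappa^2-1)=\kappa-\kappa^2\le0,$$
$$-1+(Y-1)(\kappa^2-1)=\kappa\le2,$$

respectively. The mass of an individual no longer at risk is frozen, so $m_im_j$ has zero drift once $i$ or $j$ has left. All masses lie in $[0,1]$. Hence $m_i$ is a martingale and $m_im_j$ is a supermartingale. Gronwall's inequality on $[0,s_i]$ gives $E_Tm_i^2\le n^{-2}e^{2s_i}$. ∎

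**Proof of Proposition 1**

The tail condition implies $T_1<\tau$ almost surely. Let $0<a<A<\tau$, and let $\|\cdot\|_*$ be the norm of $L^2(A,\tau)$. In this proof, constants do not depend on $a$ or $A$. By (7), for all sufficiently small $b$ and all $t$,

$$\|K_t\|_*\le\varphi(t):=1+c(ab)^{-1/4}I(t>a).$$

With $\nu=EK_{T_1}$, write

$$\hat f_b-f=\sum_im_i(K_{X_i}-K_{T_i})+\sum_i\Big(m_i-\frac1n\Big)K_{T_i}+\frac1n\sum_i(K_{T_i}-\nu)+(\nu-f).$$

The first sum has at most one nonzero term, and $\varphi(X_i)\le\varphi(T_i)$. In the second, the coefficients are conditionally centred with nonpositive covariances by Lemma 3, and the kernels are nonnegative. The expected squared norm of each of these two sums is therefore at most

$$4\sum_iE\,m_i^2\varphi(T_i)^2\le\frac4nE\frac{\varphi(T_1)^2}{\bar G(T_1)^2}.$$

By (6), the expected squared norm of the third sum is at most $cn^{-1}(E\varphi(T_1)^3)^{2/3}$.

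For the last term, let $x\ge2b$ and let $\xi$ be gamma with mean $x$ and variance $bx$. Taylor's formula with integral remainder gives

$$\nu(x)-f(x)=\int_0^\infty tf''(t)w(t)\,dt,\qquad w(t)=\begin{cases}E(1-\xi/t)_+&\text{if }t\le x,\\ E(\xi/t-1)_+&\text{if }t>x.\end{cases}$$

The same formula for the function $t\log(t/x)$ gives $\int w=E\,\xi\log(\xi/x)\le E\,\xi(\xi/x-1)=b$. The continuous function $w$ increases up to $x$ and then decreases, so its upper level sets are intervals containing $x$. Consequently $|\nu(x)-f(x)|\le bM(x)$, where $M(x)$ is the supremum of the averages of $|tf''(t)|$ over such intervals. This maximal operator is bounded on $L^2$ by the Hardy-Littlewood theorem (Stein, 1970, Chapter I), so $M\in L^2$.

Combining the four bounds with $b^2=O(v_n)$, we get

$$\limsup_n v_n^{-1}E\|\hat f_b-f\|_*^2\le \frac{c}{\sqrt a}\Big(\int_a^\tau\frac{dF}{\bar G^2}+\bar F(a)^{2/3}\Big)+c\int_a^\tau M^2. \tag{13}$$

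The right side is finite and tends to zero as $a\uparrow\tau$. By (13) and Theorem 1, the MISE on $[0,\tau]$ is $O(v_n)$. Applying Theorem 1 again shows that $V+R$ is bounded in $A$. Hence $B$, $V$ and $R$ increase to their finite values at $A=\tau$. Adding (2) and (13), and letting $a\uparrow\tau$, proves (2) for $A=\tau$. The other conclusions follow as before. ∎
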